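# The Limit of Selective Sampling with Strong and Weak Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where regularized least squares converges when a margin-based selective sampler feeds it a mix of strong and weak labels. We use the linear noise model of Malagò, Cesa-Bianchi and Renders, in which weak labels are flipped with probability $p<1/2$ on an unknown region. Instances are i.i.d. and bounded, with a bounded density that is bounded away from zero near the origin. We prove that the sampler converges almost surely to the Bayes classifier, whatever rule picks the annotator before the labels are seen. If that rule is stationary and the model is regular near the Bayes hyperplane, the estimator converges to $\min\{\bar\alpha,2\lambda\}\,u$. Here $u$ is the true parameter, $\bar\alpha$ is the mean label reliability on the hyperplane, and $\lambda$ is the reliability in its worst direction. The excess risk summed over the first $n$ labels grows as $\ln n$, $\ln^{3/2}n$ or $\ln^2 n$, with explicit constants, according to the sign of $\bar\alpha-2\lambda$. The last regime is possible exactly when $p>1/4$, and it can be caused by replacing weak labels with strong ones.

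## 1 Introduction

A selective sampler reads a stream of instances and buys labels only for those on which it is uncertain. When a reliable annotator and a cheaper, noisier one are both available, it must also decide whom to ask. Malagò, Cesa-Bianchi and Renders [7] leave this decision to a classifier that predicts when the annotators disagree. All the labels go into one Regularized Least Squares (RLS) estimator, and queries are issued by the margin rule SS of [2].

In their model the strong label has mean $u^\top x$, and the weak annotator shrinks this mean by the factor $1-2p$ on an unknown region. The mixed estimator is therefore biased. The bound in [7] measures the bias by the number of perturbed labels divided by the least eigenvalue of the design matrix. It leaves open what the bias actually is: *to what does the mixed estimator converge under the SS rule?*

We answer this for bounded i.i.d. instances whose density is bounded, and bounded below near the origin. All our statements are asymptotic and hold almost surely. After $n$ queries the least eigenvalue is only $O(\ln^2 n)$, so the bias term of [7] is almost linear in $n$ if a constant fraction of the labels is perturbed. Nevertheless, the angle between the estimator $w_n$ and $u$ is $O(\ln n/\sqrt n)$ for every disagreement classifier (Theorem 1). The disagreement labels at the queried points are meanwhile so close to fair coins that no forecaster gains more than a finite total log-loss on them (Corollary 2).

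Thus only the length of $w_n$ is biased. Write the mean of a training label as $\alpha(x)u^\top x$, and suppose that the reliability $\alpha$ is a fixed function, with $\alpha$ and the density regular near the Bayes hyperplane. One would expect the limit to be $\bar\alpha u$, where $\bar\alpha$ is the mean of $\alpha$ on that hyperplane. Our main result (Theorem 3) is that
$$w_n\longrightarrow\min\{\bar\alpha,2\lambda\}\,u ,$$
where $\lambda$ is the smallest value of $\mathbb E[\alpha(x)(e^\top x)^2]/\mathbb E[(e^\top x)^2]$ over directions $e\perp u$, both expectations being taken on the hyperplane. We also find the exact leading term of the cumulative excess risk on each side of the transition and at the transition itself.

The mechanism is as follows. When $w_n\approx\rho u$, its direction follows a Robbins–Monro recursion with step $1/(\rho n)$ and least slope $\lambda$. For a fixed $\rho>2\lambda$, such a recursion converges at the slow rate $n^{-\lambda/\rho}$. Here $\rho$ is not fixed. An error in direction gives the queried points larger true margins, mostly where labels are unreliable, and least squares responds by lowering $\rho$. The process settles at the critical value, and the polynomial loss becomes a logarithmic one.

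The analysis in [2] concerns a weaker variant of SS with a single, well-specified annotator. The work [4] allows several annotators, each with its own linear model, and [10] learns a difference classifier to save strong labels. Purpose-built algorithms can learn halfspaces under margin-dependent noise and well-behaved distributions [11], so we do not claim that learnability from weak labels is new. Closest to our work is [8], which shows that refitted uncertainty sampling is a preconditioned stochastic gradient method for a smoothed zero-one loss. It proves convergence of a random iterate to stationarity, for a fixed query band and regularization of order at least $n^{2/3}$, assuming bounded iterates. In our more specific model we obtain global convergence, the limit and exact rates, with no such safeguards.

The factor 2 in the Robbins–Monro threshold is classical (see [5]). Estimating the gain by least squares is studied in one dimension in [5, 6], and the idea that instability supplies its own excitation is familiar from adaptive control [1]. That a concentrated design may fail to identify an annotator's behavior is noted, for abstaining annotators, in [9]. We know of no earlier form of the limit or of the three rates obtained here.

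Section 2 fixes the protocol. Section 3 treats arbitrary choices of annotator, and Section 4 derives the limit and the rates. Section 5 works out some examples.

## 2 Online Learning from Two Annotators

Let $d\ge2$. We assume throughout:

**(A1)** The instances $x_1,x_2,\dots$ are i.i.d. in the unit ball of $\mathbb R^d$. Their density is bounded, and is bounded away from zero on a neighborhood of the origin.

Fix $u$ with $0<\|u\|\le1$, a rate $0\le p<1/2$ and a measurable region $\widetilde\Omega$, and put $a=1-2p$. Given $x_t$, the labels $Y_t^s,Y_t^w\in\{-1,+1\}$ are independent of each other and of the past. The strong label has mean $u^\top x_t$. The weak label has mean $a\,u^\top x_t$ on $\widetilde\Omega$ and $u^\top x_t$ elsewhere.

A *router* chooses the annotator whose label is used for training. It may use the past, the current instance and private randomness, but not the current labels. The disagreement classifier and the random mix of [7] are both routers. Algorithm 1 is the relevance classifier of [7] with class weight one.

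**Algorithm 1** SS with two annotators
```
Parameter: K > 0.   Initialization: n = 0, A_0 = I, w_0 = 0
for t = 1, 2, ... do
    observe x_t and predict sgn(w_n · x_t)
    if n (w_n · x_t)^2 ≤ K ln t then
        obtain a label y from the annotator chosen by the router
        n ← n + 1,   t_n = t,   X_n = x_t,   Y_n = y
        A_n = A_{n-1} + X_n X_n^T
        w_n = A_n^{-1} (Y_1 X_1 + ... + Y_n X_n)
    end if
end for
```

We describe an instance $x$ by its true margin $z=u^\top x$ and its projection $\xi$ on $u^\perp$. Thus $X_n$ has coordinates $(z_n,\xi_n)$. We write $w_n=\rho_nu+\beta_n$ with $\beta_n\perp u$, and set $\theta_n=\beta_n/\rho_n$ and $\hat z_{n+1}=w_n^\top X_{n+1}$.

Let $\mathcal F_n$ contain the time $t_{n+1}$ and everything that precedes it, and let $\mathbb E_n$ be the conditional expectation. Inside $\mathbb E_n$, variables without an index refer to query $n+1$. Given $\mathcal F_n$, the point $X_{n+1}$ has the instance law conditioned on the slab $|w_n^\top x|\le b_n$, where $b_n^2=K\ln t_{n+1}/n$ and $b_0=1$. For every router,
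$$\mathbb E[Y_{n+1}\mid\mathcal F_n,X_{n+1}]=\alpha_{n+1}z_{n+1}\qquad\text{with}\quad a\le\alpha_{n+1}\le1. \tag{1}$$

For $w\ne0$, the excess risk on strong labels is $\ell(w)=\mathbb E\big[|z|\,\mathbb 1\{z\,w^\top x<0\}\big]$. With $N_t$ the number of queries up to time $t$, we study
$$\mathcal E_n=\sum_{i\le n}\ell(w_i)\qquad\text{and}\qquad R_T=\sum_{t\le T}\ell(w_{N_{t-1}}).$$
The latter is the pathwise version of the regret in [7].

We write $L=\ln n$ and $\epsilon_n=L/\sqrt n$. Asymptotic relations hold almost surely, and their constants may depend on the sample path. So may the positive constant $\gamma$, which changes from line to line. Terms that are undefined for finitely many indices are omitted from sums.

We often use the following standard fact. If $\zeta_i$ is adapted and $\Lambda_n=\sum_{i<n}\mathbb E_i\zeta_{i+1}^2$ is finite, then
$$\sum_{i<n}(\zeta_{i+1}-\mathbb E_i\zeta_{i+1})=O(1+\Lambda_n^{3/5}). \tag{2}$$
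Indeed, dividing the $i$th term by $(1+\Lambda_{i+1})^{3/5}$ gives an $L^2$-bounded martingale, and summation by parts gives (2).

## 3 Selective Sampling with an Arbitrary Router

In this section we use only (A1) and (1). We first bound the true margins of the queried points, and then show that $\rho_n$ stays positive and away from zero.

**The slab.** Comparing the RLS objective at $w_n$ and at $0$ gives $\|w_n\|^2\le n$. After $n\geq 1$ queries, each new instance is therefore queried with probability at least a constant times $1/n$. By Borel–Cantelli, $t_{n+1}-t_n\le n^2$ eventually. Hence $n\le t_n=O(n^3)$ and
$$b_n^2\asymp L/n,\qquad B_n:=\sum_{i<n}b_i^2\asymp L^2 .$$

Let $e=w_n/\|w_n\|$, let $s_n$ be the sine of the angle between $e$ and $u$, and let $h_n=\min\{1,b_n/\|w_n\|\}$. If $w_n=0$, take a unit vector $e\perp u$ and $h_n=1$. By (A1), the conditional density of $X_{n+1}$ is at least $\gamma/h_n$ on the intersection of the slab with a fixed ball around the origin. So
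$$\mathbb E_nXX^\top\succeq\gamma(I-ee^\top)+\gamma h_n^2ee^\top.$$
For large $n$ this implies
$$\sigma_n^2:=\mathbb E_nz^2\ge\gamma(s_n^2+h_n^2),\qquad \mathbb E_n[z^2+\hat z^2]\ge\gamma b_n^2,\qquad \mathbb E_n\xi\xi^\top\succeq\gamma(1-s_n^2)I. \tag{3}$$
For the middle inequality, use $\hat z$ when $h_n<1$ and $z$ when $h_n=1$. The last inequality is on $u^\perp$.

**The true margins.** Define
$$S_n=u^\top A_nu=\|u\|^2+\sum_{i\le n}z_i^2,\qquad G_n=u^\top A_nw_n=\sum_{i\le n}Y_iz_i,\qquad \Phi_n=w_n^\top A_nw_n .$$
We compare these as in the analysis of the second-order Perceptron [3]. The Sherman–Morrison formula gives
$$\Phi_i-\Phi_{i-1}=2Y_i\hat z_i-\hat z_i^2+(Y_i-\hat z_i)^2X_i^\top A_i^{-1}X_i .$$
We have $\sum_{i\le n}X_i^\top A_i^{-1}X_i\le\ln\det A_n=O(L)$ and $|\hat z_i|\le b_{i-1}$. Thus (1) and (2) yield
$$\Phi_n=\sum_{i\le n}(2\alpha_iz_i\hat z_i-\hat z_i^2)+O(L^{6/5}). \tag{4}$$
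Since $\Phi_n\ge0$ and $2\alpha z\hat z\le2z^2+\hat z^2/2$, we get $\sum_{i\le n}\hat z_i^2\le4S_n+O(L^{6/5})$. By (2) and (3), $S_n+\sum_{i\le n}\hat z_i^2\ge\gamma L^2$. Therefore $S_n\ge\gamma L^2$.

Next, (2) gives $\sum_{i<n}\sigma_i^2\sim S_n$ and then $G_n\ge(a-o(1))S_n$. Applying Cauchy–Schwarz to $G_n$ and to (4),
$$(a^2-o(1))S_n\le G_n^2/S_n\le\Phi_n\le2\sqrt{S_nB_n}+O(L^{6/5}).$$
We conclude that
$$S_n\asymp\Phi_n\asymp L^2,\qquad \sum_{i<n}s_i^2=O(L^2). \tag{5}$$

**The normal equations.** On $u^\perp$ put
$$\Gamma_n=I+\sum_{i\le n}\xi_i\xi_i^\top,\qquad c_n=\sum_{i\le n}z_i\xi_i,\qquad v_n=\sum_{i\le n}Y_i\xi_i .$$
By (2), (3) and (5), all eigenvalues of $\Gamma_n$ are of order $n$. The estimator satisfies
$$\rho_nS_n+c_n^\top\beta_n=G_n,\qquad \rho_nc_n+\Gamma_n\beta_n=v_n. \tag{6}$$
Let $\Sigma_n=S_n-c_n^\top\Gamma_n^{-1}c_n>0$ and $J_n=G_n-c_n^\top\Gamma_n^{-1}v_n$. Eliminating $\beta_n$ gives
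$$\rho_n=J_n/\Sigma_n,\qquad \Phi_n=\rho_n^2\Sigma_n+v_n^\top\Gamma_n^{-1}v_n. \tag{7}$$
In particular, $c_n$ and $v_n$ are $O(L\sqrt n)$. Sherman–Morrison also gives
$$\Sigma_{n+1}-\Sigma_n=\omega\tilde z^2,\qquad J_{n+1}-J_n=\omega\tilde z\tilde Y, \tag{8}$$
where, at query $n+1$,
$$\tilde z=z-\xi^\top\Gamma_n^{-1}c_n,\qquad \tilde Y=Y-\xi^\top\Gamma_n^{-1}v_n,\qquad \omega=(1+\xi^\top\Gamma_n^{-1}\xi)^{-1}\in[\tfrac12,1].$$
Both $\tilde z-z$ and $\tilde Y-Y$ are $O(\epsilon_n)$.

Hardy's inequality, applied to the numbers $|z_i|$, shows that
$$\sum_{i\le n}\|c_i\|^2/i^2\le4S_n=O(L^2). \tag{9}$$
Hence some $m\in[\sqrt n,n]$ has $\|c_m\|^2/m=O(L)$. For this $m$ we have $\Sigma_m=S_m-O(L)$ and $J_m=G_m+O(L^{3/2})$, so $\rho_m\ge a-o(1)$. Since $\Sigma_n$ is nondecreasing, it follows with (7) that
$$\Sigma_n\asymp L^2,\qquad \rho_n=O(1),\qquad \limsup\rho_n\ge a .$$

**The sign.** Let $\delta<a/2$ be small, and suppose that $0<\rho_n\le\delta$ with $n$ large. We have
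$$\sqrt{\Phi_n}\le\delta\sqrt{S_n}+(\beta_n^\top\Gamma_n\beta_n)^{1/2},$$
so $\|\beta_n\|\ge\gamma\epsilon_n$. By (3), $\sigma_n\ge\gamma\epsilon_n/\delta$. These constants do not depend on $\delta$. By (8), the conditional mean of the next increment of $J-\delta\Sigma$ is at least
$$\tfrac a4\sigma_n^2-O(\epsilon_n\sigma_n+\epsilon_n^2),$$
which is nonnegative once $\delta$ is small enough.

The increments of $J$ and $\Sigma$ are $O(1)$, and their conditional second moments sum to $O(\sum_{i<n}(\sigma_i^2+\epsilon_i^2))=O(L^3)$. Their martingale parts are thus $O(L^{9/5})$.

Suppose that $\rho_n<\delta/2$ infinitely often. Then there are arbitrarily large $m<n$ with $\rho_m>\delta$, $\rho_n<\delta/2$, and $\delta/2\le\rho_i\le\delta$ in between. Summing the increments from $m$ to $n$ gives
$$(\rho_n-\delta)\Sigma_n=J_n-\delta\Sigma_n\ge-O(L^{9/5}),$$
contrary to $\Sigma_n\asymp L^2$. So $\rho_n$ eventually lies in a compact subset of $(0,\infty)$. By (6) and the definition of the slab,
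$$\theta_n=\Gamma_n^{-1}(v_n/\rho_n-c_n)=O(\epsilon_n),\qquad |z_{n+1}|\le b_n/\rho_n+\|\theta_n\|=O(\epsilon_n). \tag{10}$$

**Risk and number of queries.** A misclassified point has $|z|\le\|\theta_n\|$. Therefore $\ell(w_n)=O(\|\theta_n\|^2)=O(s_n^2)$, and (5) bounds $\mathcal E_n$.

At time $t$ the conditional probability of a query is now of order $\sqrt{\ln t/N_{t-1}}$. Apply (2), in the time index, to $(N_t-N_{t-1})\sqrt{N_{t-1}}$. These variables sum to a quantity of order $N_T^{3/2}$. Their conditional means sum to order $T\sqrt{\ln T}$, and their conditional second moments sum to $O(T^{3/2}\sqrt{\ln T})$. So $N_T^{3/2}\asymp T\sqrt{\ln T}$. Summing $\ell(w_{N_{t-1}})=O(\ln^2t/N_{t-1})$ over $t$ completes the proof of the following.

**Theorem 1.** *Assume (A1). For every $p<1/2$, region $\widetilde\Omega$, parameter $K>0$ and router, almost surely*
$$\angle(w_n,u)=O\!\left(\frac{\ln n}{\sqrt n}\right),\qquad \mathcal E_n=O(\ln^2n),$$
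$$N_T\asymp T^{2/3}\ln^{1/3}T,\qquad R_T=O(T^{1/3}\ln^{5/3}T).$$

This holds even though $\lambda_{\min}(A_n)\le S_n/\|u\|^2=O(\ln^2n)$.

The same estimates limit what the disagreement labels can show. Let $D_n=-Y^s_{t_n}Y^w_{t_n}$, whether or not it is revealed. Its mean $m_n$, given $\mathcal F_{n-1}$ and $X_n$, satisfies $|m_n|\le z_n^2$. So $\sum m_n^2<\infty$ by (10).

A forecaster that gives probability $(1+g_n)/2$ to $D_n=1$ gains $\sum_{i\le n}\ln(1+g_iD_i)$ in log-loss over a fair coin. The product $\prod_{i\le n}(1+g_iD_i)/(1+m_iD_i)$ is a nonnegative martingale, and is therefore almost surely bounded. Moreover,
$$\sum_{i\le n}\ln(1+m_iD_i)\le\sum_{i\le n}m_iD_i=O(1),$$
by (2) for the filtration in which $X_i$ is revealed before $D_i$. This proves:

**Corollary 2.** *In the setting of Theorem 1, let a forecaster predict $D_n$ from the past and $X_n$. Its cumulative log-loss gain over a fair coin is almost surely bounded above, even if it knows $u$, $p$ and $\widetilde\Omega$.*

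## 4 Analysis of a Stationary Mix

We now suppose that the router picks the strong annotator with a fixed probability $\chi(x)$. This covers weak labels alone, the random mix, and a frozen disagreement classifier. Then $\alpha_n=\alpha(X_n)$, where
$$\alpha(x)=1-2p\,(1-\chi(x))\,\mathbb 1\{x\in\widetilde\Omega\}.$$
Let $f$ be the density of $(z,\xi)$. We assume:

**(A2)** For $g=f$ and $g=\alpha f$, we have $\int\sup_{|z|\le h}|g(z,\xi)-g(0,\xi)|\,d\xi=O(h)$ as $h\to0$.

For example, (A2) holds if the density is Lipschitz on the ball and $\alpha$ is constant on the cells of a finite polyhedral partition with no facet inside $u^\perp$.

Let $f_0=\int f(0,\xi)\,d\xi$, and let $\mathbb E^*$ be the expectation on the Bayes hyperplane, with density $f(0,\xi)/f_0$. Define
$$\bar\alpha=\mathbb E^*\alpha,\qquad Q=\mathbb E^*\xi\xi^\top,\qquad M=Q^{-1/2}\,\mathbb E^*[\alpha\,\xi\xi^\top]\,Q^{-1/2}.$$
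Let $\lambda=\lambda_1\le\dots\le\lambda_{d-1}$ be the eigenvalues of $M$, and let $q$ be the multiplicity of $\lambda$. The $\lambda_j$ and $\bar\alpha$ lie in $[a,1]$.

We change coordinates in $u^\perp$, preserving $\beta^\top\xi$, so that $Q=I$ and $M$ is diagonal. This replaces the identity in $\Gamma_n$ by another fixed positive definite matrix. The estimates of Section 3 remain valid.

**Moments in the slab.** Put $\zeta=z+\theta_n^\top\xi$. Given $\mathcal F_n$, the density of $(\zeta,\xi)$ is proportional to $f(\zeta-\theta_n^\top\xi,\xi)$ on $|\zeta|\le b_n/\rho_n$. By (A2) and (10), we may compute expectations as if $\zeta$ were uniform and independent of $\xi$, with $\xi$ and $\alpha$ taken on the hyperplane. The error is $O(\epsilon_n)$ times the supremum of the integrand.

The variance of this uniform law is
$$\kappa_n=\frac{b_n^2}{3\rho_n^2}\sim \frac{KL}{2\rho_n^2n},$$
because $\ln t_{n+1}\sim\frac32L$ by Theorem 1. We obtain
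$$\begin{aligned}
&\mathbb E_n\xi\xi^\top=I+O(\epsilon_n),\qquad \mathbb E_nz\xi=-\theta_n+O(\epsilon_n^2),\qquad \mathbb E_nY\xi=-M\theta_n+O(\epsilon_n^2),\\
&\mathbb E_nz^2=\|\theta_n\|^2+\kappa_n+O(\epsilon_n^3),\qquad \mathbb E_nYz=\theta_n^\top M\theta_n+\bar\alpha\kappa_n+O(\epsilon_n^3).
\end{aligned} \tag{11}$$

Let $P_n=\sum_{i<n}\|\theta_i\|^2$ and $H_n=\sum_{i<n}\kappa_i$. Since $\sum\epsilon_i^3<\infty$, (2) gives
$$S_n=P_n+H_n+O(L^{6/5}),\qquad G_n=\sum_{i<n}\theta_i^\top M\theta_i+\bar\alpha H_n+O(L^{6/5}). \tag{12}$$
Integrating $|z|f$ between $z=0$ and $z=-\theta_n^\top\xi$ shows that $\ell(w_n)=\frac{f_0}2\|\theta_n\|^2+O(\epsilon_n^3)$. Hence
$$\mathcal E_n=\tfrac{f_0}2P_n+O(1). \tag{13}$$

Next set $V_n=v_n/\sqrt n$, $C_n=c_n/\sqrt n$ and $W_n=V_n-MC_n$. The first two are $O(L)$. By (2) and (11), $\Gamma_n=nI+O(n^{3/5})$, so
$$\sqrt n\,\theta_n=\Theta_n+O(n^{-1/3}),\qquad \Theta_n:=V_n/\rho_n-C_n. \tag{14}$$
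The increments of $\sqrt n\,W_n$ are bounded and have conditional means $O(\epsilon_n^2)$. The maximal Azuma–Hoeffding inequality on dyadic blocks gives $\|W_n\|^2=O(\ln L)$.

**Three identities.** For a sequence $F$ write $[F]_n=\sum_{1\le i<n}F_i/i$. Fix a coordinate $j$, and let $V,C,W,\Theta,\theta,\xi$ stand for their $j$th coordinates. For $U=\mu V+\nu C$ and $\eta=(\mu Y_{n+1}+\nu z_{n+1})\xi_{n+1}$ we have
$$U_{n+1}^2-U_n^2=\frac{-U_n^2+2\sqrt n\,U_n\eta+\eta^2}{n+1}.$$
By (11), $\mathbb E_n\eta=-(\mu\lambda_j+\nu)\theta_n+O(\epsilon_n^2)$ and $\mathbb E_n\eta^2=\mu^2+O(\epsilon_n)$. The errors caused by these approximations and by (14) are summable. The martingale terms that come from $z\xi$ and from $\eta^2$ have summable conditional variances. Therefore
$$U_n^2=\big[\mu^2-U^2-2(\mu\lambda_j+\nu)U\Theta\big]_n+2\mu\,\mathcal M_n(U)+O(1),$$
where
$$\mathcal M_n(U)=\sum_{1\le i<n}\frac{\sqrt i\,U_i}{i+1}\,(Y_{i+1}\xi_{i+1}-\mathbb E_iY\xi).$$
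All terms are quadratic forms in $(\mu,\nu)$, so the $O(1)$ is uniform over bounded $(\mu,\nu)$. For fixed $(\mu,\nu)$, (2) gives $\mathcal M_n(U)=O(1+[U^2]_n^{3/5})$.

We use three choices of $U$. Taking $U=W$ gives $W_n^2+[W^2]_n=L+O(1+[W^2]_n^{3/5})$, whence
$$[W^2]_n=O(L). \tag{15}$$
Taking $U=C$ and substituting $V=\lambda_jC+W$ gives
$$C_n^2+\big[(2\lambda_j/\rho-1)C^2\big]_n=-2\,[CW/\rho]_n+O(1). \tag{16}$$
From now on $U=V/r-C$, for a number $r>0$ to be chosen. For this choice,
$$U_n^2=\Big[\frac1{r^2}+\Big(1-\frac{2\lambda_j}r\Big)U^2+2\Big(1-\frac{\lambda_j}r\Big)\Big(\frac1\rho-\frac1r\Big)UV\Big]_n+\frac2r\mathcal M_n(U)+O(1). \tag{17}$$

**The bound $\limsup\rho_n\le2\lambda$.** Suppose that $\rho_n\ge2\lambda+2\delta$ for some $\delta>0$ and arbitrarily large $n$. We find a long stretch before $n$ on which $\rho$ is almost constant and too large, and show that $U$ explodes there.

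Take $\lfloor L^{1/3}\rfloor$ disjoint intervals of length $L^{1/3}$ in $[L-L^{2/3},L]$. As $\ln i$ runs through one of them, $S_i$ increases by only $O(L^{5/3})$. Let $i_0$ be the first index of that interval, and let $\mathcal I$ be the set of $i$ with $\ln i$ in its second half. For $i\in\mathcal I$, Cauchy–Schwarz gives
$$\|c_i\|\le\|c_{i_0}\|+O\big(\sqrt{i(S_i-S_{i_0})}\big).$$
So the vectors $C_i$ and $V_i=MC_i+W_i$ are $O(L^{5/6})$. Also $B_n-B_i=O(L^{5/3})$, so (4) gives $\Phi_i=\Phi_n+O(L^{11/6})$. By (7),
$$\rho_i=r+O(L^{-1/6})\quad\text{on }\mathcal I,\qquad r:=\sqrt{\Phi_n/S_{i_0}}=O(1).$$
Since $\Sigma_i\le\Sigma_n$ and $\Phi_n\ge\rho_n^2\Sigma_n$, we have $r\ge\rho_n-o(1)\ge2\lambda+\delta$.

Use (17) with this $r$ and $j=1$. The identity $W-\lambda U=(1-\lambda/r)V$ shows that $V^2+C^2=O(U^2+\ln L)$. Hence the expression in brackets in (17) is at least $\gamma(1+U^2)$ on $\mathcal I$.

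We also need a local bound on the martingale. For $F\in\{V,C\}$, all large integers $k$, $m=\lceil e^k\rceil$ and all $i\ge m$,
$$|\mathcal M_i(F)-\mathcal M_m(F)|\le O(\ln^{-2}k)\,\big([F^2]_i-[F^2]_m\big)+2\ln^3k .$$
To see this, apply Ville's inequality to Hoeffding's exponential supermartingale with parameter $\pm\ln^{-2}k$. The failure probability is $O(k^{-2})$, so Borel–Cantelli applies.

Take for $k$ the first integer in the second half of our interval. Since $\mathcal M(U)=\mathcal M(V)/r-\mathcal M(C)$, subtracting (17) at $m$ from (17) at $i\in\mathcal I$, $i\ge m$, gives
$$U_i^2\ge\Psi_i:=\gamma\sum_{m\le l<i}\frac{1+U_l^2}l-\gamma^{-1}\ln^3L .$$
Then $\Psi_i\ge1$ as soon as $\ln(i/m)$ exceeds a multiple of $\ln^3L$, and $\Psi_{i+1}\ge(1+\gamma/i)\Psi_i$. At the end of $\mathcal I$ we obtain $U_i^2\ge\exp(\gamma L^{1/3})$. This contradicts $U_i=O(L)$.

**The limit.** By (9), (15) and Cauchy–Schwarz, the right side of (16) is $O(L^{3/2})$. We now know that $2\lambda_j/\rho_i-1\ge-o(1)$. Since $[C^2]_n=O(L^2)$, it follows that
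$$C_n^2+\big[\,|2\lambda_j-\rho|\,C^2\big]_n=o(L^2)$$
in every coordinate. With (14) and (15), this gives
$$\sum_{i<n}|2\lambda_j-\rho_i|\,\theta_{i,j}^2=o(L^2)\qquad\text{for every }j. \tag{18}$$
It also shows that the vectors $C_n$ and $V_n$ are $o(L)$. Thus $c_n^\top\beta_n=O(\|C_n\|^2+\|V_n\|^2)=o(L^2)$. Combining (6), (12) and (18), for every real $r$,
$$(\rho_n-r)S_n=\sum_{i<n}\Big\{\Big(\frac{\rho_i}2-r\Big)\|\theta_i\|^2+(\bar\alpha-r)\kappa_i\Big\}+o(L^2). \tag{19}$$

Let $\rho^+=\limsup\rho_n$. If $\rho^+>\bar\alpha$, choose $r$ strictly between $\max\{\bar\alpha,\rho^+/2\}$ and $\rho^+$. The terms of the sum in (19) are then eventually nonpositive, so $\rho^+\le r$, a contradiction. Therefore
$$\rho^+\le\rho_*:=\min\{\bar\alpha,2\lambda\}.$$

Conversely, fix $r<\rho_*$ and consider a large $n$ with $\rho_n<r$. Let $m<n$ be the last index with $\rho_m\ge r$, or $m=1$ if there is none. For $m<i<n$ we have $2\lambda_j-\rho_i\ge2\lambda-r$, so (18) gives $\sum_{m\le i<n}\|\theta_i\|^2=o(L^2)$. Subtracting (19) at $m$ from (19) at $n$ yields $(\rho_n-r)S_n\ge-o(L^2)$. Hence $\liminf\rho_n\ge r$. We have proved that
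$$\rho_n\to\rho_*,\qquad H_n\sim\frac{KL^2}{4\rho_*^2}.$$

**The case $\bar\alpha>2\lambda$.** Taking $r=2\lambda$ in (19) gives $\lambda P_n=(\bar\alpha-2\lambda)H_n+o(L^2)$. Hence
$$P_n\sim\frac{K(\bar\alpha-2\lambda)}{16\lambda^3}L^2 .$$

**The case $\bar\alpha<2\lambda$.** We use an elementary observation. Let $F$ be nondecreasing, let $\tau>0$, and suppose that $[\|U\|^2]_n=o(L^2)$. Then
$$\|U_n\|^2+F_n\sim\tau L\quad\Longrightarrow\quad F_n\sim\tau L. \tag{20}$$
The upper bound is immediate. For each $\delta\in(0,1)$ some $m\in[n^{1-\delta},n]$ has $\|U_m\|^2=o(L)$, and $F_n\ge F_m$ gives the lower bound.

Consider any coordinate with $2\lambda_j>\rho_*$. By (15) and (16), $[C^2]_n=O(1+\sqrt{L[C^2]_n})$. Hence $[C^2]_n$, $[V^2]_n$, $C_n^2$ and $V_n^2$ are all $O(L)$. Now (17) with $r=\rho_*$ reads
$$U_n^2+(2\lambda_j/r-1)[U^2]_n\sim L/r^2 .$$
By (20) and (14),
$$\sum_{i<n}\theta_{i,j}^2\sim\frac{L}{\rho_*(2\lambda_j-\rho_*)}. \tag{21}$$
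When $\bar\alpha<2\lambda$ this covers every coordinate.

**The case $\bar\alpha=2\lambda$.** Take $r=2\lambda$. Let $U,V,C,W$ now denote the vectors of the first $q$ coordinates, so that $V=2W-2\lambda U$ and $C=W/\lambda-2U$. Put $\Pi_n=[\|U\|^2]_n$. Its increments are $O(L^2/n)$, hence square summable.

The other coordinates are covered by (21), so (14) and (15) give $P_n=(1+o(1))\Pi_n+O(L)$. By (19), $P_n=o(L^2)$. Therefore $\Pi_n=o(L^2)$ and, by (12), $S_n\sim KL^2/(16\lambda^2)$.

Let $\delta_n=2\lambda/\rho_n-1$, which tends to zero. Summing (17) over the first $q$ coordinates gives
$$\|U_n\|^2+\big[\delta\|U\|^2\big]_n-\frac1\lambda\big[\delta\,U^\top W\big]_n=\frac{qL}{4\lambda^2}+O(1+\Pi_n^{3/5}). \tag{22}$$
In particular $\|U_n\|^2=o(\Pi_n)+O(L)$. Together with the bounds preceding (21), this gives $c_n^\top\beta_n=o(\Pi_n)+O(L)$. By (6), (12) and (21),
$$(2\lambda-\rho_n)S_n=(\lambda+o(1))\Pi_n+O(L^{6/5}),$$
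that is,
$$\delta_n=\Big(\frac{8\lambda^2}K+o(1)\Big)\frac{\Pi_n}{L^2}+O(L^{-4/5}). \tag{23}$$

Define
$$F_n=\sum_{2\le i<n}\frac{\Pi_i\,(\Pi_{i+1}-\Pi_i)}{\ln^2i}.$$
We substitute (23) into (22) and check that three error terms are $o(F_n+L)$.

The first is $\sum_{i<n}(\ln i)^{-4/5}(\Pi_{i+1}-\Pi_i)$. The indices with $\Pi_i\ge(\ln i)^{5/4}$ contribute $o(F_n)+O(1)$. For the others, $(\ln i)^{-4/5}=O((1+\Pi_i)^{-1/2})$ and $\Pi_i\le L^{5/4}$, so they contribute $O(L^{5/8})$.

The second is $[\delta\,U^\top W]_n$. The previous estimate gives $[|\delta|\,\|U\|^2]_n=O(F_n+L)$, and (15) gives $[|\delta|\,\|W\|^2]_n=o(L)$. Cauchy–Schwarz gives the claim.

The third is $\Pi_n^{3/5}$. Since $L^2F_n\ge\Pi_n^2/2-O(1)$, it is $O((F_n+L)^{9/10})$.

Thus (22) becomes
$$\|U_n\|^2+\frac{8\lambda^2}KF_n\sim\frac{qL}{4\lambda^2},$$
and (20) gives $F_n\sim qKL/(32\lambda^4)$. Finally, summation by parts shows that
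$$\frac{\Pi_n^2}2+O(1)=\sum_{2\le i<n}(F_{i+1}-F_i)\ln^2i\sim\frac{qK}{96\lambda^4}L^3 .$$
Hence $P_n\sim\Pi_n\sim\lambda^{-2}\sqrt{qK/48}\,L^{3/2}$. By (13), the three cases give our main result.

**Theorem 3.** *Assume (A1), a stationary router and (A2). For every $p<1/2$ and $K>0$, almost surely*
$$w_n\to\min\{\bar\alpha,2\lambda\}\,u,$$
*and*
$$\mathcal E_n\sim\frac{f_0}2\times\begin{cases}\displaystyle\sum_{j=1}^{d-1}\frac{1}{\bar\alpha(2\lambda_j-\bar\alpha)}\,\ln n&\text{if }\bar\alpha<2\lambda,\\[3mm] \displaystyle\frac1{\lambda^2}\sqrt{\frac{qK}{48}}\;\ln^{3/2}n&\text{if }\bar\alpha=2\lambda,\\[3mm] \displaystyle\frac{K(\bar\alpha-2\lambda)}{16\lambda^3}\,\ln^2n&\text{if }\bar\alpha>2\lambda.\end{cases}$$

In the first regime the leading term does not depend on the query parameter $K$. In the third it is proportional to $K$: on average, the error in direction is as large as the slab is wide.

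## 5 Examples

The following cases are computed exactly. In the first two, $x=(z,\xi)$ is uniform on the unit disc and $\|u\|=1$, so $f_0=2/\pi$.

**Querying everything can fail.** Let $p>0$ and $\widetilde\Omega=\{z\xi>0\}$, and use weak labels only. If every instance is queried, then $\beta_n\to-2p\,\mathbb E[(z\xi)_+]/\mathbb E\xi^2\ne0$, and the regret is linear. Under the SS rule, Theorem 1 gives $R_T=O(T^{1/3}\ln^{5/3}T)$. It is therefore the query rule that removes the bias in direction.

**Strong labels can hurt.** Let $\widetilde\Omega$ be the whole disc and $p=0.45$. Theorem 3 gives the following.

| Router | $\bar\alpha$ | $\lambda$ | $\lim w_n$ | Leading term of $\pi\mathcal E_n$ |
|---|---|---|---|---|
| Always weak | $1/10$ | $1/10$ | $u/10$ | $100\ln n$ |
| Strong with probability $1/3$ | $2/5$ | $2/5$ | $2u/5$ | $\frac{25}4\ln n$ |
| Strong when $\lvert\xi\rvert\le1/3$ | $2/5$ | $2/15$ | $4u/15$ | $\frac{225}{64}K\ln^2n$ |

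The last router asks the strong annotator only inside the noisy region, and it uses the same asymptotic fraction of strong labels as the random mix. Yet it is worse than both other routers by an unbounded factor. Against weak labels alone the effect appears slowly: the leading terms cross at $K\ln n\approx28$.

**The threshold $p=1/4$.** If $p\le1/4$, then $\bar\alpha\le1\le2\lambda$. Equality throughout is impossible, because $\bar\alpha=1$ forces $\lambda=1$. So only the first regime of Theorem 3 occurs.

If $p>1/4$, take $d=2$, $\|u\|=1$ and weak labels only. Let $z$ be uniform on $[-\frac12,\frac12]$. Independently, let $\xi$ be uniform on $[-\eta,\eta]$ with probability $1-\eta$, and uniform on $[-\frac12,\frac12]$ otherwise. Put $\widetilde\Omega=\{|\xi|>\eta\}$. As $\eta\to0$ we have $\bar\alpha\to1$ and $2\lambda\to2(1-2p)<1$, so the third regime occurs for small $\eta$. In particular, the bound on $\mathcal E_n$ in Theorem 1 is tight for every $p>1/4$.

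A random mix with a fraction $\chi$ of strong labels replaces $p$ by $p(1-\chi)$. It therefore guarantees $\mathcal E_n=O(\ln n)$ on all problems satisfying (A1) and (A2) if and only if $p(1-\chi)\le1/4$.

## 6 Conclusion

Under (A1), the SS rule removes the directional bias of the mixed estimator without help from the disagreement classifier. For a stationary mix satisfying (A2), we determined the remaining bias in length and the exact growth of the cumulative excess risk. The order of that growth depends on how evenly reliability is spread over the Bayes hyperplane, through the ratio $\bar\alpha/\lambda$.

Our results are almost sure and asymptotic, in fixed dimension. They do not give finite-sample or expected-regret bounds. They also do not cover the class-weighted estimator used in the experiments of [7], or distributions with no mass near the origin.

## References

[1] B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 21(3):247–258, 1985.

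[2] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Learning noisy linear classifiers via adaptive and selective sampling. *Machine Learning*, 83(1):71–102, 2011.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

[4] O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697, 2012.

[5] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 7(6):1196–1221, 1979.

[6] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1):50–73, 1982.

[7] L. Malagò, N. Cesa-Bianchi, and J.-M. Renders. Online active learning with strong and weak annotators. NIPS workshop paper, 2014.

[8] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *Advances in Neural Information Processing Systems 31*, 2018.

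[9] F. Setoudehtazangi and G. J. McLachlan. Risk-optimal active learning with informative abstention. arXiv:2611.24986, 2026.

[10] C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. In *Advances in Neural Information Processing Systems 28*, 2015.

[11] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *Conference on Learning Theory*, 2021.
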